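# How smooth can the field be? A threshold for the REM universality of the interface model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [*A simplified Parisi Ansatz II*, Franchini, S., Chaos Solitons Fractals 191, 115821 (2025)] a one-body Hamiltonian, the interface, is solved through the quantile function of its random field and compared with the Random Energy Model (REM). We ask whether the REM behavior survives when the $N$ fields are replaced by the values $x(i/N)$ of one fixed quantile function. By REM behavior we mean Poisson statistics of the levels at the scale of their mean spacing. We find a threshold in the smoothness of $x$. For every $\theta<1$ there are entire quantile functions, with Taylor coefficients eventually bounded by $\exp(-k^2\log^\theta k)$, that have REM behavior at every energy density strictly inside the spectrum. For $\theta\ge1$ no such function has it at any of these energies. More precisely, the critical decay rate is $k^2\log k$ divided by a factor between $\log\log k$ and $(\log\log k)^6$, up to constants.

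## 1 Introduction

The levels of Derrida's Random Energy Model [2] are independent, so they look locally like a Poisson Point Process (PPP). Bauke, Franz and Mertens [3] observed the same statistics in number partitioning, where the levels are strongly correlated. This phenomenon is called **REM universality**.

In [1] Franchini studies the **interface**, whose energy is the scalar product of the spins with a random field. That paper has two themes. The first is that the thermodynamic limit depends only on the **quantile** $x(q)$ of the field, since the ordered fields approach the values $x(i/N)$. The second is a proposed equivalence with the REM at any temperature. Taken together, they suggest that the REM behavior might also be a property of the quantile alone.

The rigorous results we know of use $N$ independent fields. Borgs, Chayes, Mertens and Nair [4] proved local Poisson statistics at energies $o(N^{3/4})$; see also Bovier and Kurkova [5]. Ben Arous, Gayrard and Kuptsov [6] obtained the REM by keeping a sparse random set of states. Concetti and Franchini [7] recently reached extensive energies in this way, keeping exponentially many states, though still an exponentially small fraction of them.

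For deterministic fields the question is a many-body version of the Berry–Tabor conjecture [8], because the interface has the spectrum of free fermions. Poisson spacings are supported there by numerical and heuristic arguments [9, 10]. For two degrees of freedom, Sinai and Major [11] proved Poisson laws using random curves of low regularity.

In this paper we show that neither independent fields nor dilution are needed. One fixed entire quantile can give Poisson statistics at all nonzero temperatures. We also determine, up to powers of $\log\log$, how smooth such a quantile can be. Our results concern level statistics only. We make no claim about the formula for Gibbs averages in [1] or about the Sherrington–Kirkpatrick model.

## 2 Summary

Let $V=\{0,\dots,N-1\}$ and $\Omega=\{+1,-1\}$. We write $\|\cdot\|$ for the Euclidean norm, $|J|$ for the measure of $J\subset\mathbb R$, and $\mathbb I$ for the indicator function. The number $N$ is large, and $c,C$ are positive constants independent of it. A quantity is **negligible** if it is $O(N^{-A})$ for every $A$.

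### 2.1 The interface with quantile fields

For a continuous function $x\not\equiv0$ on $[0,1]$, define
$$h_i:=x(i/N),\qquad H(\sigma):=\sum_{i\in V}\sigma_ih_i,\qquad \psi:=\int_0^1|x(q)|\,dq .$$
The extreme levels are $\pm\psi N+o(N)$. If $x$ is nonnegative and nondecreasing we call it a quantile, but the two theorems below do not need this.

Let $\varepsilon\in(-\psi,\psi)$ and $E_N/N\to\varepsilon$. Define a window and its mean level spacing by
$$I_N:=[E_N,E_N+1/N],\qquad w_N:=\frac{|I_N|}{\#\{\sigma:H(\sigma)\in I_N\}} .$$
Choose $E$ uniformly in $I_N$ and set
$$\Xi_N:=\sum_{\sigma\in\Omega^V}\delta_{(H(\sigma)-E)/w_N}.$$
The only randomness in $\Xi_N$ is the point of observation $E$. We say that $x$ is **REM at $\varepsilon$** if, for every such sequence $E_N$, the process $\Xi_N$ is defined for large $N$ and converges in distribution to the PPP of unit intensity.

### 2.2 REM universality and its limit

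**Theorem 1.** *Let $x_0\in C^\infty[0,1]$, and let $a_k>0$ satisfy $\limsup a_k^{1/k}<1$ and*
$$\log\frac1{a_k}=o\!\left(\frac{k^2\log k}{(\log\log k)^6}\right).\tag{1}$$
*Let $g_k$ be independent standard Gaussians. Then, almost surely, the function*
$$x(q)=x_0(q)+\sum_{k\ge0}a_kg_kq^k\tag{2}$$
*is REM at every $\varepsilon\in(-\psi,\psi)$.*

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $x(q)=\sum_kb_kq^k\not\equiv0$, where for all large $k$*
$$|b_k|\le\exp\!\left(-C_0\,\frac{k^2\log k}{\log\log k}\right).\tag{3}$$
*Then for every $\gamma>0$ and all large $N$, the spectrum of $H$ is covered by at most $e^{\gamma N}$ intervals of length $e^{-2\gamma N}$. Moreover, $x$ is REM at no $\varepsilon\in(-\psi,\psi)$.*

**Corollary.** *Let $\mathcal C_\theta$ be the class of nonzero entire quantiles whose Taylor coefficients satisfy $|b_k|\le\exp(-k^2\log^\theta k)$ for large $k$.*

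- *If $\theta<1$, every continuous quantile on $[0,1]$ is a uniform limit of members of $\mathcal C_\theta$ that are REM at every $\varepsilon\in(-\psi,\psi)$.*
- *If $\theta\ge1$, no member of $\mathcal C_\theta$ is REM at any such $\varepsilon$.*

*Proof.* The second statement follows from Theorem 2. For the first, approximate the quantile by a polynomial $x_0$ with $x_0>0$ and $x_0'>0$ on $[0,1]$. Apply Theorem 1 with $a_k=\gamma\exp(-2k^2\log^\theta(k+2))$. Almost surely $|g_k|\le k$ for large $k$. For small $\gamma$ the perturbation is small in $C^1$ with positive probability. ∎

The obstruction in Theorem 2 is not exact degeneracy: for a series (2) with all $a_k>0$, the $2^N$ levels are almost surely distinct. Theorem 1 does not decide any individual function. It also requires bounded fields, so the half-Gaussian law of [1] must be truncated before its quantile can serve as $x_0$.

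### 2.3 Origin of the threshold

The analysis in [1] uses the eigenstates of magnetization. We refine them by fixing the first $K$ **moments**
$$M(\sigma):=\Big(\sum_{i\in V}\sigma_i\binom ij\Big)_{0\le j<K}.$$
This is equivalent to fixing the power sums $\sum_i\sigma_ii^j$ for $j<K$. Two states with equal moments are distinguished only by the Taylor coefficients of $x$ of order at least $K$.

In Section 4 we show that $K\approx\sqrt{N/\log N}$ moments, up to powers of $\log\log N$, are needed and suffice to identify a typical state. The coefficient of that order must exceed the level spacing $e^{-cN}$. Since $N\approx K^2\log K$, this gives the threshold.

Borwein, Erdélyi and Kós [12] showed that $O(\sqrt N)$ moments identify every state, but this bound corresponds only to the rate $k^2$. To gain the logarithm we use an idea of Bombieri and Vaaler [13], developed by Amoroso [14]; see also [15]. An integer polynomial with small coefficients and a high-order zero at $1$ must vanish at other roots of unity, and these zeros bound its height from below. We turn this idea into estimates for the number and the size of the eigenstates.

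Section 3 computes the density of states, Section 5 proves Theorem 2, and Section 6 proves Theorem 1.

## 3 Thermodynamic limit

For $\beta\in\mathbb R$ let $\xi(\sigma)=e^{-\beta H(\sigma)}/Z$ be the Gibbs measure. Under $\xi$ the spins are independent, and the mean and variance of $H$ are
$$U=-\sum_ih_i\tanh\beta h_i,\qquad W=\sum_i\frac{h_i^2}{\cosh^2\beta h_i}.$$
The limit of $U/N$ is $-\int x\tanh(\beta x)\,dq$. As a function of $\beta$, this is a decreasing bijection from $\mathbb R$ onto $(-\psi,\psi)$.

We call a product measure **$\delta$-balanced** if every spin takes each value with probability at least $\delta$. When $\beta$ and the fields are bounded, $\xi$ is $\delta$-balanced for a fixed $\delta>0$.

**Lemma 1.** *Let $x\in C^\infty[0,1]$ not be a polynomial, and fix positive integers $L,A$. Uniformly over $|\beta|\le L$, $|E_0-U|\le1$, and intervals $J\subset[E_0-3/N,E_0+3/N]$ with $|J|\ge N^{-A}$,*
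$$\#\{\sigma:H(\sigma)\in J\}=(1+o(1))\,|J|\,\frac{Ze^{\beta E_0}}{\sqrt{2\pi W}} .$$

*Proof.* The characteristic function $\chi(t)=\langle e^{it(H-U)}\rangle_\xi$ satisfies
$$|\chi(t)|^2=\prod_i\Big(1-\frac{\sin^2th_i}{\cosh^2\beta h_i}\Big)\le\exp\Big(-c\sum_i\sin^2th_i\Big).$$
For $|t|\le t_0:=1/\max|x|$ this is at most $e^{-cNt^2}$. Also $W\asymp N$, and $\chi(t/\sqrt W)\to e^{-t^2/2}$ by the central limit theorem.

Now let $t_0\le|t|\le N^{A+1}$, and put $r=2A+2$. There are $\nu>0$ and an interval on which $\nu\le|x^{(r)}|\le2\nu$. Take $d=\lfloor\gamma N|t|^{-1/r}\rfloor$ with $\gamma$ a small constant, so that $d\ge\gamma\sqrt N/2$. For at least $cN$ indices $i$, the $r$-th difference with step $d$ satisfies
$$\nu(\gamma/2)^r\le|t\,\Delta_d^rh_i|\le2\nu\gamma^r\le1 .$$
For these indices,
$$c\le|\sin(t\Delta_d^rh_i)|\le\sum_{j=0}^r\binom rj|\sin th_{i+jd}| .$$
Squaring and summing over $i$ gives $\sum_i\sin^2th_i\ge cN$. Hence $|\chi(t)|\le e^{-cN}$ in this range.

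The indicator of $J$ has a majorant and a minorant with Fourier support in $[-N^{A+1},N^{A+1}]$ and $L^1$ error $O(N^{-A-1})$ (Selberg's functions [16]). Apply Fourier inversion to both and use the bounds on $\chi$. This gives $\xi(H\in J)=(1+o(1))|J|/\sqrt{2\pi W}$. Each state counted has weight $(1+o(1))e^{-\beta E_0}/Z$, and the lemma follows. ∎

## 4 Eigenstates of the moments

Identify $v\in\mathbb R^V$ with the polynomial $v(z)=\sum_iv_iz^i$. Then $M(v)$ lists its first $K$ Taylor coefficients at $1$, so $M(v)=0$ means that $(z-1)^K$ divides $v$. Throughout this section $\sqrt N/\log N\le K\le\sqrt N$, and
$$\ell:=\log\log N,\qquad X:=\frac{\sqrt N}{\log^8N},\qquad s:=2X\log^4N,\qquad\kappa:=C_1\ell .$$
The absolute constant $C_1\ge1$ is fixed in Lemma 3.

### 4.1 A network on the squarefree integers

Let $\mathcal Q$ be the set of squarefree $n\le X$, and let $\pi_n=1/\varphi(n)$, where $\varphi$ is Euler's function. The letters $p,p'$ denote primes. We use Mertens' estimates
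$$\sum_{p\le t}\frac{\log p}{p-1}=\log t+O(1),\quad\sum_{p\le t}\frac1p=\log\log t+O(1),\quad\prod_{p\le t}\Big(1-\frac1p\Big)\asymp\frac1{\log t}.$$
They give $\sum_{\mathcal Q}\pi_n=O(\log N)$. For $n\in\mathcal Q$ they give $n/\varphi(n)=O(\log N)$ and, splitting the sum at $p=\log N$, also $\sum_{p|n}\frac{\log p}{p-1}=O(\ell)$.

Define a Markov generator on $\mathcal Q$ by
$$(\mathcal Lf)_n:=\sum_{p:\,np\in\mathcal Q}\frac{\log p}{p-1}(f_{np}-f_n)+\sum_{p|n}\log p\,(f_{n/p}-f_n).$$
Its total jump rate from any $n$ is $\log X+O(\ell)$. It is reversible with respect to $\pi$, and its Dirichlet form is
$$\mathcal D(f):=-\sum_n\pi_nf_n(\mathcal Lf)_n=\sum_{(n,p):\,np\in\mathcal Q}\pi_{np}\log p\,(f_{np}-f_n)^2 .$$
Put $\|f\|_\pi^2=\sum\pi_nf_n^2$, and define the capacity
$$\mathrm{Cap}:=\min\{\mathcal D(f)+\kappa\|f\|_\pi^2:\ f_1=1\}.$$
By truncation, the minimizer $f^*$ takes values in $[0,1]$. Its Euler–Lagrange equation is
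$$((\kappa-\mathcal L)f^*)_n=\mathrm{Cap}\cdot\mathbb I(n=1).\tag{4}$$

**Lemma 2.** $\mathrm{Cap}\asymp(\log N)/\ell$.

*Proof.* For the lower bound we use the method of random paths [17]. Let $\nu$ be the random squarefree integer containing each $p\le X^{1/3}$ independently with probability $1/p$. Let $\nu_p$ be the product of its prime factors larger than $p$. Then
$$\mathbb P(\nu=n)\le\frac{C\pi_n}{\log N},\qquad\mathbb P(p|\nu,\ \nu_p=n)\le\frac{C\pi_{np}\log p}{\log N}.$$
The mean number of prime factors of $\nu$ is $O(\ell)$. Markov's inequality for $\log\nu$ gives $\mathbb P(\nu\le X)\ge1/2$. On this event,
$$f_1=f_\nu+\sum_{p|\nu}(f_{\nu_p}-f_{p\nu_p}).$$
Average over the event and apply Cauchy–Schwarz. The result is $f_1^2\le C\ell\,(\|f\|_\pi^2+\mathcal D(f))/\log N$.

For the upper bound, let $p_-(n)$ be the least prime factor of $n$, with $p_-(1):=X$. Take
$$f_n=\max\Big\{0,\ \frac{2\log\log p_-(n)}{\log\log X}-1\Big\}.$$
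This vanishes unless $p_-(n)>e^{\sqrt{\log X}}$, so $\|f\|_\pi^2=O(\sqrt{\log N})$. Moreover,
$$\mathcal D(f)\le\frac C{\ell^2}\sum_n\pi_n\sum_{p\le p_-(n)}\frac{\log p}{p-1}\log^2\frac{\log p_-(n)}{\log p}\le\frac C{\ell^2}\sum_n\pi_n\log p_-(n).$$
For the second inequality, group the primes by the integer part of $\log(\log p_-(n)/\log p)$. The last sum is at most
$$\log X+\sum_{p\le X}\frac{\log p}{p-1}\prod_{p<p'\le X}\Big(1-\frac1{p'}\Big)^{-1}=O(\ell\log N).\qquad∎$$

### 4.2 Values at roots of unity

Let $\Phi_n$ be the $n$-th cyclotomic polynomial and $\zeta_n$ one of its roots. Given integers $m_n\ge0$ for $n\in\mathcal Q$, set
$$G:=\prod_{n\in\mathcal Q}\Phi_n^{m_n},\qquad y_n:=\varphi(n)m_n,\qquad\partial_nF:=\frac{F^{(m_n)}(\zeta_n)}{m_n!}.$$
If $F=GQ$, then $\partial_nF=Q(\zeta_n)\,\partial_nG$.

Call $F\in\mathbb Z[z]$ **small** if its degree is less than $N$ and its coefficients have modulus at most $e^{\log^4N}$. We have $\binom im\le N^m/m!$ for $i<N$, and $(X/n)^m/m!\le e^{X/n}$. So if $F$ is small, all conjugates of $\partial_nF$ have modulus at most
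$$T_n:=Ne^{\log^4N+X/n}(Nn/X)^{m_n}.$$

**Lemma 3.** *If $C_1$ is large enough, then for all choices of the $m_n$ and all $n\in\mathcal Q$,*
$$\varphi(n)\log T_n-\log|\mathrm{Norm}\,\partial_nG|\le((\kappa-\mathcal L)y)_n+s ,$$
*where the norm is taken from $\mathbb Q(\zeta_n)$ to $\mathbb Q$.*

*Proof.* The discriminant of $\Phi_n$ has modulus $n^{\varphi(n)}\prod_{p|n}p^{-\varphi(n)/(p-1)}$. For squarefree indices, $|\mathrm{Res}(\Phi_n,\Phi_{np})|=p^{\varphi(n)}$, and all other resultants of distinct cyclotomic polynomials have modulus $1$ [18]. Therefore
$$\begin{aligned}\log|\mathrm{Norm}\,\partial_nG|&=y_n\Big(\log n-\sum_{p|n}\frac{\log p}{p-1}\Big)+\sum_{p:\,np\in\mathcal Q}\frac{\log p}{p-1}y_{np}+\sum_{p|n}y_{n/p}\log p\\&=(\mathcal Ly)_n+y_n\big(\log(nX)+O(\ell)\big).\end{aligned}$$
On the other hand, $\varphi(n)\log T_n\le s+y_n\log(Nn/X)$. Subtract, and use $\log(N/X^2)=16\ell$. ∎

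### 4.3 The number of eigenstates

**Proposition 4.** *The map $M$ takes at most $\exp(C_2K^2\log N/\ell)$ values on $\Omega^V$, where $C_2$ is absolute.*

*Proof.* We partition $\Omega^V$ into residue classes modulo $G$, starting from $G=1$ and adding one cyclotomic factor at a time.

Consider a step from $G$ to $G\Phi_n$, and a class modulo $G$ containing a state $\sigma^0$. Its members satisfy $\sigma-\sigma^0=GQ$ with $Q\in\mathbb Z[z]$. Its subclasses correspond to the different values of
$$\partial_n(\sigma-\sigma^0)=Q(\zeta_n)\,\partial_nG .$$
Give the $\varphi(n)$-dimensional real space $\mathbb Q(\zeta_n)\otimes\mathbb R$ the norm equal to the largest modulus of a conjugate. The values above lie in a ball of radius $T_n$. They are at mutual distance at least $\gamma:=|\mathrm{Norm}\,\partial_nG|^{1/\varphi(n)}$, because a nonzero algebraic integer has field norm at least $1$ in modulus. By volume, there are at most $(1+2T_n/\gamma)^{\varphi(n)}$ of them. By Lemma 3, the logarithm of the number of classes grows by at most
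$$\max\{0,((\kappa-\mathcal L)y)_n\}+s+X\log3 .\tag{5}$$

Now raise $m_n$ from $j-1$ to $j$ at time $t=j\varphi(n)/f_n^*$. Perform all steps with $t\le K$ in order, breaking ties arbitrarily. At each step $|y_d-tf_d^*|\le X$ for all $d\in\mathcal Q$. By (4), the quantity (5) is at most
$$K\,\mathrm{Cap}\cdot\mathbb I(n=1)+O(s).$$
There are $O(K\log N)$ steps, and exactly $K$ of them have $n=1$. The total is therefore at most $K^2\mathrm{Cap}+O(Ks\log N)$, and the second term is $O(K^2)$.

The final $G$ is divisible by $(z-1)^K$, so $M$ is constant on each class. Lemma 2 completes the proof. ∎

### 4.4 The size of the eigenstates

In the rest of Section 4, and in Section 6, we take
$$K=K_N:=\big\lceil\ell^3\sqrt{N/\log N}\,\big\rceil .$$
Let $\Lambda$ be the set of nonzero small $v$ with $M(v)=0$.

**Proposition 5.** *For every fixed $A$, the sum $\sum_{v\in\Lambda}\exp(-\|v\|^2/\log^AN)$ is negligible.*

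*Proof. Step 1: a common divisor.* For $v\in\Lambda$, let $m_n$ be the exact multiplicity of $\Phi_n$ in $v$, and let $y^v$ be the corresponding vector. Then $v=GQ$, and each $Q(\zeta_n)$ is a nonzero algebraic integer. Hence
$$|\mathrm{Norm}\,\partial_nG|\le|\mathrm{Norm}\,\partial_nv|\le T_n^{\varphi(n)} .$$
By Lemma 3, the function $y^v+s$ satisfies the inequality $\mathcal Lf\le\kappa f$. So does the constant $K$, and the inequality is preserved by pointwise minima. It therefore holds for
$$f:=\min\Big\{K,\ \min_{v\in\Lambda}(y^v+s)\Big\}.$$
This function has $f_1=K$ and $0\le f\le K$. Since $\sum\pi_n(\mathcal Lf)_n=0$,
$$\mathcal D(f)=\sum_n\pi_n(K-f_n)(\mathcal Lf)_n\le\kappa\sum_n\pi_n(K-f_n)f_n .$$
It follows that $K^2\mathrm{Cap}\le\mathcal D(f)+\kappa\|f\|_\pi^2\le\kappa K\sum\pi_nf_n$. By Lemma 2 and Cauchy–Schwarz,
$$\|f\|_\pi^2\ge cK^2\log N/\ell^4\ge cN\ell^2 .$$

Let $\mathcal Q'=\{n:f_n\ge K/\log N\}$. The other indices contribute $O(K^2/\log N)$, so
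$$\sum_{n\in\mathcal Q'}\pi_nf_n^2\ge cN\ell^2.\tag{6}$$
For $n\in\mathcal Q'$ put $\mu_n=f_n/(2\varphi(n))$. We have $f_n\ge2s$ and $\mu_n\ge\frac12\log^6N$. Since $y^v_n\ge f_n-s$, every $v\in\Lambda$ is divisible by
$$G_*:=\prod_{n\in\mathcal Q'}\Phi_n^{\lceil\mu_n\rceil}.$$

*Step 2: monic multiples are long.* We claim that every monic real multiple $P$ of $G_*$ of degree less than $N$ satisfies
$$\|P\|\ge B:=e^{c\ell^2}.$$
We may assume $\|P\|\le\sqrt N$. Then the $j$-th derivative of $\theta\mapsto P(e^{i\theta})$ is bounded by $N^{j+1}$.

Around each primitive $n$-th root of unity, $n\in\mathcal Q'$, take the arc of angular radius $\mu_n/(e^2N)$. Taylor's formula of order $\lceil\mu_n\rceil$ gives $|P|\le Ne^{-\mu_n}\le e^{-\mu_n/2}$ on this arc. The arcs are disjoint, because their radii are at most $1/(nX)$, while distinct roots of orders $n,n'$ are at angular distance at least $2\pi/(nn')$.

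By (6), the mean of $\log^-|P|$ over the unit circle is at least
$$\frac cN\sum_{n\in\mathcal Q'}\varphi(n)\mu_n^2\ge c\ell^2 .$$
Since $P$ is monic, Jensen's formula shows that the mean of $\log^+|P|$ is at least as large. By concavity, this mean is at most $\frac12\log(1+\|P\|^2)$. The claim follows.

*Step 3: summation.* The set $\Lambda$ lies in the lattice with basis $G_*,zG_*,z^2G_*,\dots$, taken up to degree $N-1$. The Gram–Schmidt vectors of this basis are monic real multiples of $G_*$, so their lengths are at least $B$.

Poisson summation gives $\sum_{j\in\mathbb Z}e^{-a(j+t)^2}\le\sum_{j\in\mathbb Z}e^{-aj^2}$ for $a>0$ and real $t$. Summing over the lattice coordinates one at a time, we get
$$\sum_{v\in\Lambda}e^{-\|v\|^2/\log^AN}\le\big(1+3e^{-B^2/\log^AN}\big)^N-1 .$$
This is negligible, because $B$ exceeds every power of $\log N$. ∎

### 4.5 Several replicas

Call a state $\tau$ **null** if $M(\tau)=0$. Call a tuple $(\sigma^1,\dots,\sigma^m)$ **free** if the vectors $M(\sigma^j)$ are linearly independent. Call it **generic** if it is free and the only non-null states $\tau$ with $M(\tau)$ in the span of these vectors are the $\pm\sigma^j$.

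The next statement is an analogue, for moments, of Odlyzko's theorem on spans of random sign vectors [19].

**Proposition 6.** *Fix $m$ and $\delta$. Then $m$ independent samples from a $\delta$-balanced measure form a generic tuple, except with negligible probability, uniformly in the measure.*

*Proof.* We discard four events of negligible probability.

*(i) Independence.* Let $K_0=\lceil\log^2N\rceil$. With the other spins fixed, the first $K_0$ moments are an affine function of the first $K_0$ spins, with a unitriangular matrix. A point of an affine subspace of dimension less than $m$ is determined by fewer than $m$ of its coordinates. So these moments lie in a given such subspace with probability at most $(1-\delta)^{K_0-m}$. We may thus assume that the first $K_0$ moments of the $\sigma^j$ are already independent.

Suppose that a non-null $\tau$ has $M(\tau)$ in the span. By Cramer's rule,
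$$\alpha_0M(\tau)=\sum_{j=1}^m\alpha_jM(\sigma^j),$$
where $\alpha_0,\dots,\alpha_m$ are integers of size $e^{O(\log^3N)}$ with no common factor. Here $\alpha_0\ge1$ and $\alpha=(\alpha_1,\dots,\alpha_m)\ne0$. There are $e^{O(\log^3N)}$ possible choices of these integers, and
$$v:=\alpha_0\tau-\sum_j\alpha_j\sigma^j\in\Lambda\cup\{0\}.$$

*(ii) We may assume $\alpha_0\le2$.* If $\alpha_0\ge3$, it has a divisor $d$ equal to $4$ or to an odd prime, and some $\alpha_j$ is coprime to $d$. The congruence $\sum_j\alpha_jM(\sigma^j)\equiv0\pmod d$ then determines the first $K$ spins of that replica from all remaining spins. Its probability is at most $(1-\delta)^K$, which permits a union bound over the coefficients.

*(iii) We may assume $\|\alpha\|\le\log^{10}N$.* For $p\le X$, the integer $\mathrm{Norm}\,v(\zeta_p)$ is divisible by $p^K$ and has modulus at most $e^s<2^K$. Hence $v(\zeta_p)=0$.

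Let $\Pi$ be the orthogonal projection of $\mathbb R^V$ whose kernel consists of the multiples of $\prod_{p\le X}\Phi_p$. Its rank is $R=\sum_{p\le X}(p-1)\ge N/\log^{18}N$. Since $\Pi v=0$,
$$\Big\|\Pi\sum_j\alpha_j\sigma^j\Big\|\le2\sqrt N .$$
For fixed $\alpha$, the left side divided by $\|\alpha\|$ is a convex $1$-Lipschitz function of independent signs, with mean square at least $\delta R$. By Talagrand's inequality [20], such a function deviates from its median by more than $t$ with probability at most $4e^{-t^2/16}$. It is therefore at least $\frac12\sqrt{\delta R}$, except with probability $e^{-cR}$. After a union bound we obtain $\|\alpha\|\le4\sqrt{N/(\delta R)}\le\log^{10}N$.

*(iv) The remaining relations.* Fix $\alpha_0$, $\alpha$ and $v$. We now have $|v_i|=O(\log^{10}N)$. At each site we need
$$v_i+\sum_j\alpha_j\sigma_i^j\in\{\alpha_0,-\alpha_0\}.$$
This holds for all $2^m$ sign patterns only if $v_i=0$ and $\alpha$ has a single nonzero entry, equal to $\pm\alpha_0$. In every other case it fails with probability at least $\delta^m$, independently over the sites.

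If $v=0$, either $\tau=\pm\sigma^j$ or the probability is at most $e^{-\delta^mN}$. If $v\in\Lambda$, the probability is at most
$$\exp(-\delta^m\,\#\mathrm{supp}\,v)\le\exp(-\|v\|^2/\log^{21}N).$$
Sum over $v$ by Proposition 5, and then over the $(\log N)^{O(1)}$ choices of coefficients. ∎

## 5 Nearly polynomial quantiles

We prove Theorem 2 with $C_0=6C_2$. Given $\gamma>0$, choose
$$K=\Big\lfloor\sqrt{\gamma N\ell/(C_2\log N)}\Big\rfloor .$$
By Proposition 4, $M$ takes at most $e^{\gamma N}$ values. If $M(\sigma)=M(\tau)$, the first $K$ Taylor terms of $x$ contribute equally to the two energies. By (3),
$$|H(\sigma)-H(\tau)|\le2N\sum_{k\ge K}|b_k|\le e^{-(3\gamma-o(1))N}.$$
This proves the covering statement.

Now fix $\varepsilon\in(-\psi,\psi)$ and choose $\beta$ with $U/N\to\varepsilon$. By Chebyshev's inequality, some interval $I_N$ of length $1/N$, within $O(\sqrt N)$ of $U$, has Gibbs mass at least $cN^{-3/2}$. Each state has mass at most $(1-\delta)^N$. Hence $w_N\le e^{-2\gamma N}$ for some $\gamma>0$.

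Apply the covering with this $\gamma$. For every $T>0$,
$$\mathbb P\big(\Xi_N([-T,T])>0\big)\le N\,e^{\gamma N}(1+2T)\,e^{-2\gamma N}\longrightarrow0 .$$
Thus $\Xi_N$ converges to the empty process, and $x$ is not REM at $\varepsilon$. ∎

## 6 Convergence to the Random Energy Model

We now prove Theorem 1. The plan is to compare the counts at the scale of the level spacing with the counts at a polynomially small scale, which Lemma 1 controls. The approach through factorial moments and linear independence follows [4, 5].

### 6.1 Covariance of the energies

The random part of $H(\sigma)$ is $\sum_kg_k\Gamma_k(\sigma)$, where
$$\Gamma_k(\sigma):=a_k\sum_i\sigma_i(i/N)^k .$$
Note that $\|\Gamma(\sigma)\|\le CN$. For an $m$-tuple of states, let $\lambda$ be the minimum of $\|\sum_j\alpha_j\Gamma(\sigma^j)\|$ over unit vectors $\alpha\in\mathbb R^m$.

**Lemma 7.** *Fix $m,A,\delta$. For $m$ independent samples from a $\delta$-balanced measure, the mean of $\lambda^{-A}\,\mathbb I(\text{free})$ is $O(N^m)$, uniformly in the measure.*

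*Proof.* For $n_0\le n\le N$, with $n_0$ a large constant, define
$$\eta_n:=(2n)^{-K_n}\min_{k<K_n}a_k .$$
This sequence decreases, and (1) gives $\eta_n=e^{-o(n)}$.

Let $d=\lfloor N/n\rfloor$, and condition on the spins outside $\{0,d,\dots,(n-1)d\}$. The remaining spins form a state of size $n$. If two such states have different first $K_n$ moments, one of their integer power sums differs. Since $d/N\ge1/(2n)$, the corresponding vectors $\Gamma$ are at distance at least $\eta_n$.

By Proposition 5 at size $n$, at most $1+e^{4n/\log n}$ states share the same moments. Each has probability at most $(1-\delta)^n$. So $\Gamma(\sigma)$ lies in any given ball of radius $\eta_n/3$ with probability at most $e^{-cn}$.

Suppose $6\sqrt m\,\lambda\le\eta_n$. Then $\|\sum_j\alpha_j\Gamma(\sigma^j)\|\le\eta_n/(3\sqrt m)$ for some $\alpha$ in a fixed net of the unit sphere with at most $(CN/\eta_n)^m$ points. For each such $\alpha$, choose $j$ with $|\alpha_j|\ge1/\sqrt m$ and condition on the other replicas. This gives
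$$\mathbb P(6\sqrt m\,\lambda\le\eta_n)\le CN^me^{-cn}.\tag{7}$$

For a free tuple, the $K\times m$ matrix of power sums has integer entries, rank $m$, and norm at most $N^{K+1}$. Its Gram determinant is at least $1$. Therefore
$$\lambda\ge\eta_NN^{-m(K+1)}=e^{-o(N)}.\tag{8}$$

By (7), the range $\eta_{n+1}<6\sqrt m\,\lambda\le\eta_n$ contributes at most $CN^me^{-cn+o(n)}$ to the mean, which is summable in $n$. The range below $\eta_N$ is controlled by (7) and (8). The range above $\eta_{n_0}$ contributes $O(1)$. ∎

### 6.2 Conditioning on the coarse field

For each $N$ write
$$g_k=\sqrt{1-N^{-8}}\,\bar g_k+N^{-4}\hat g_k ,$$
where $\bar g,\hat g$ are independent standard Gaussian sequences. They can be obtained by rotating $g$ and one independent copy of it. Let $\bar x$ be the function (2) with the $\hat g$ term removed, and mark its thermodynamic quantities with a bar. By Markov's inequality and Borel–Cantelli, almost surely
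$$\max|x-\bar x|\le N^{-2}\quad\text{for all large }N.\tag{9}$$

Fix an integer $L$ and condition on $\bar g$. Call $E_0\in N^{-2}\mathbb Z$ **admissible** if $\max|\bar x|\le L$ and $E_0=\bar U$ for some $|\beta|\le L$. There are $O(N^3)$ admissible points. For each of them, define
$$I:=[E_0,E_0+1/N],\qquad w:=\sqrt{2\pi\bar W}\,e^{-\beta E_0}/\bar Z,\qquad S_0:=\{\sigma:|\bar H(\sigma)-E_0|\le1\}.$$
Let $S$ be the set of non-null states in $S_0$.

The number $w$ is exponentially small, because $e^{-\beta E_0}/\bar Z=\exp\langle\log\bar\xi\rangle_{\bar\xi}\le(1-\delta)^N$. Moreover,
$$w\le N\bar\xi(\sigma)\quad\text{for }\sigma\in S_0.\tag{10}$$
In particular $w\,\#S\le N$. By Proposition 6 with $m=1$, the quantity $w\,\#(S_0\setminus S)$ is negligible.

The energies of a free $m$-tuple have a conditional Gaussian density $\rho$, whose covariance is at least $N^{-8}\lambda^2$ times the identity. Hence
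$$\rho\le(N^4/\lambda)^m,\qquad\|\nabla\rho\|\le(N^4/\lambda)^{m+1}.$$
Sum over $m$-tuples in $S$, using (10) and Lemma 7:
$$w^m\sum_{\text{free}}\sup\rho=O(N^{6m}),\qquad w^m\sum_{\text{free}}\sup\|\nabla\rho\|=O(N^{6m+4}).\tag{11}$$
Using also Proposition 6 and Cauchy–Schwarz, we find that
$$w^m\sum_{\text{free, not generic}}\sup\rho\quad\text{and}\quad w^m\,\#\{\text{non-free }m\text{-tuples in }S\}\quad\text{are negligible.}\tag{12}$$
These estimates are uniform in $\bar g$ and in the admissible point.

### 6.3 Comparison of two scales

Fix an integer $r\ge1$ and a finite union $D\subset[-T,T]$ of nondegenerate intervals with rational endpoints. Put $u:=N^{-12r-10}$, and define
$$\mathcal N(E):=\#\{\sigma\in S:H(\sigma)\in E+wD\},\qquad\mathcal R(E):=\frac wu\,\#\{\sigma\in S:H(\sigma)\in E+uD\},$$
$$\mathcal A:=\mathcal N(\mathcal N-1)\cdots(\mathcal N-r+1)\,\mathbb I(\mathcal N\le N^8).$$
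Note that $\mathcal A\le N^{8r}$ and $\mathcal R\le N/u$. Write $\langle\cdot\rangle_I$ for the uniform average over $E\in I$, and $\hat{\mathbb E}$ for the expectation over $\hat g$.

**Proposition 8.** *Uniformly in $\bar g$ and in the admissible point,*
$$\hat{\mathbb E}\big[\langle\mathcal A-\mathcal R^r\rangle_I^2\big]=O(N^{-6}).$$

*Proof.* Expand the square as an average over $(E,E')\in I^2$. Discard the pairs for which one of $|E|$, $|E'|$, $|E-E'|$, $|E+E'|$ is at most $2Tw$. They form an exponentially small fraction of $I^2$, and the integrand is polynomially bounded.

For each remaining pair, the windows $E+wD$ and $E'+wD$ are disjoint. Since $H(-\sigma)=-H(\sigma)$, their union never contains the energies of two opposite states.

Let $Y$ be the number of states of $S$ with energy in this union. Let $F_m$ count the free ordered $m$-tuples of these states, and let $B_m$ count those that are free but not generic. By (11) and (12), $\hat{\mathbb E}F_m=O(N^{6m})$ and $\hat{\mathbb E}B_m$ is negligible.

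A generic tuple stays free when any other of the $Y$ states is appended. So $(F_m-B_m)(Y-m)\le F_{m+1}$. On the event $Y>N^8$ this gives
$$F_m\le B_m+N^{-7}F_{m+1}.$$
Iterating $j$ times bounds $\hat{\mathbb E}[F_m\mathbb I(Y>N^8)]$ by $O(N^{6m-j})$. Since $j$ is arbitrary,
$$\hat{\mathbb E}\big[F_m\,\mathbb I(Y>N^8)\big]\ \text{is negligible.}\tag{13}$$

For $\omega,\omega'\in\{w,u\}$, count the free $2r$-tuples in $S$ whose first $r$ energies lie in $E+\omega D$ and whose last $r$ lie in $E'+\omega'D$. Let $F(\omega,\omega')$ be this number multiplied by $(w/\omega)^r(w/\omega')^r$. The gradient bound in (11) gives
$$\hat{\mathbb E}F(\omega,\omega')=|D|^{2r}w^{2r}\sum_{\text{free}}\rho(E,\dots,E,E',\dots,E')+O(uN^{12r+4}).\tag{14}$$
The main term does not depend on $\omega,\omega'$, and the error is $O(N^{-6})$.

Finally, we have the pointwise inequalities
$$\begin{aligned}\mathcal A(E)\mathcal A(E')&\le F(w,w)+N^{16r}\sum_{m<2r}B_m,\\ \mathcal R(E)^r\mathcal R(E')^r&\le F(u,u)+(w/u)^{2r}\,\#\{\text{non-free }2r\text{-tuples in }S\},\\ \mathcal A(E)\mathcal R(E')^r&\ge F(w,u)-(N/u)^rF_r\,\mathbb I(Y>N^8),\end{aligned}$$
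and the symmetric version of the third.

For the first, note that if $B_m=0$ for all $m<2r$, then by induction any $2r$ distinct states in the windows form a free tuple. The second follows by expanding the powers. For the third, the truncation in $\mathcal A$ is inactive when $Y\le N^8$, and in all cases $F(w,u)\le(N/u)^rF_r$.

By (12) and (13), all the correction terms have negligible expectation. In the product of $\mathcal A-\mathcal R^r$ at $E$ and at $E'$, the four main terms (14) cancel. The expectation of this product is therefore at most $O(N^{-6})$. ∎

### 6.4 REM at all temperatures

Apply Chebyshev's inequality to Proposition 8, take a union bound over the $O(N^3)$ admissible points, and use Borel–Cantelli. Almost surely, for every $L,r,D$, all large $N$ and all admissible $E_0$,
$$\big|\langle\mathcal A-\mathcal R^r\rangle_I\big|\le N^{-1/2}.\tag{15}$$
Also, almost surely $x$ is smooth and is not a polynomial, because each $x^{(k)}(0)$ is a nondegenerate Gaussian. Fix a realization for which these facts and (9) hold.

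Let $E_N/N\to\varepsilon\in(-\psi,\psi)$, and let $E_0$ be a point of $N^{-2}\mathbb Z$ nearest to $E_N$. By Section 3 and (9), this point is admissible for some fixed $L$ and all large $N$. At the corresponding $\beta$, (9) gives
$$|H-\bar H|\le1/N,\qquad Z/\bar Z\to1,\qquad W/\bar W\to1,\qquad U-\bar U\to0 .$$
Lemma 1 now shows that $w_N/w\to1$. It also shows that $\mathcal R(E)\to|D|$ uniformly on $I$. Indeed, all states with energy in $E+uD$ belong to $S_0$, and the null ones contribute a negligible amount.

By (15), for $E$ uniform in $I$, the $r$-th factorial moment of $\mathcal N\,\mathbb I(\mathcal N\le N^8)$ tends to $|D|^r$ for every $r$. This variable therefore converges to a Poisson variable of mean $|D|$.

The truncation can be removed, because $\langle\mathcal N\rangle_I\le N|D|\,w\,\#S\le N^2|D|$. The null states can be restored, because one of them has energy in $E+wD$ with probability at most $N|D|\,w\,\#(S_0\setminus S)$, which is negligible. Hence
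$$\#\{\sigma\in\Omega^V:H(\sigma)\in E+wD\}$$
converges in distribution to a Poisson variable of mean $|D|$.

By Kallenberg's criterion [21, Ch. 4], convergence of the counts on all finite unions of bounded rational intervals implies convergence of the point process to the PPP. Replacing $I$ by $I_N$ changes the law of $E$ by $O(1/N)$ in total variation. Replacing $w$ by $w_N$ does not change the limit. Thus $\Xi_N$ converges to the PPP of unit intensity.

This conclusion depends only on $g$, so by Fubini's theorem it holds for almost every $g$. Theorem 1 is proved. ∎
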